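# The Price of Pinning a Cloud Down: Sharp Size Bounds for ReLU Score Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Reu, Vargas, Kerekes and Bronstein conjectured that the score of the variance-preserving (VP) diffusion is easier for a neural network to approximate than the score of pinned Brownian motion (PBM). We determine how much easier it can be for ReLU networks. For every target in dimension $d$, once the horizon exceeds the mixing time, a network with one hidden layer and a scalar time input needs $\Omega(d^{5/4}\epsilon^{-1/4})$ neurons to fit the PBM score with loss $\epsilon$. The VP score of a fixed mixture of unit-covariance Gaussians needs only a linear map and $O(1)$ neurons. At depth $\ell$, if neurons change state $K$ times on average as time runs, the lower bound is of order $d(\sqrt{d/\epsilon}/K)^{1/(\ell+1)}$, and this is sharp for $\ell\ge2$. When switching is unrestricted, the advantage shrinks. At any polynomial accuracy, a network for either process converts into one for the other with two more layers and $O(d)$ more neurons, which is optimal in order. The conversion uses a finite-field construction that multiplies a vector by a scalar with $O(1)$ neurons per coordinate.

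## 1 Introduction

Suppose we wish to sample from a law $\pi$ on $\mathbb R^d$ by reversing a process that destroys it. The VP diffusion smooths $\pi$ into the Gaussian $\gamma=\mathcal N(0,I)$, while PBM drives it to a point. In both cases the reversal requires a score, which is represented by one network shared across all times.

Building on Tzen and Raginsky [2019], Reu et al. [2024] proved that the VP score has networks of polynomial size when $\mathrm d\pi/\mathrm d\gamma$ is regular and has such networks itself. They also compared entropy bounds for the Ornstein–Uhlenbeck and heat semigroups, and conjectured that VP scores form a simpler class than PBM scores. Their experiments with ReLU perceptrons supported this. Deciding the conjecture requires a lower bound for PBM, and measuring the advantage requires a matching construction.

This paper supplies both:

- An unconditional lower bound for PBM score networks, for every target and every depth, with no restriction on the weights (Theorem 3.1, Corollary 3.2).
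- Constructions that attain it up to constant factors (Theorem 3.3), and the resulting polynomial separation from VP on Gaussian mixtures (Section 4).
- A proof that, at polynomial accuracy and with no restriction on the networks, the largest possible saving from VP is $\Theta(d)$ neurons (Theorem 3.4).
- A two-layer multiplier of linear size, in place of the logarithmic cost per coordinate of the usual product networks (Proposition 3.7).

Earlier approximation theorems for scores, such as those of Oko et al. [2023] and Cole and Lu [2024], give upper bounds for one process. The two processes are known to differ by a time change and a rescaling [Kingma et al., 2021; Karras et al., 2022]. Our question is what that rescaling costs. Dogariu and Bruna [2026] prove superpolynomial width lower bounds for shallow scores of particular targets. Their bounds allow a separate network at each time, so they do not distinguish the processes. Jayakumar et al. [2020] and Galanti and Wolf [2020] compare additive and multiplicative conditioning, for exact representation and for whole smoothness classes respectively. We know of no earlier bound separating the sizes of VP and PBM networks.

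## 2 Background - Two Forward Processes and Their Networks

### 2.1 Smoothing and pinning

Let $X\sim\pi$ and $Z\sim\gamma$ be independent. The VP marginal $p_t$ is the law of
$$x_t=e^{-t}X+(1-e^{-2t})^{1/2}Z.$$
Put $v_t(x)=\nabla\ln p_t(x)+x$. We use two standard facts [Bakry et al., 2014, Section 5.2]. If $t'\le t$ and $\mathrm{KL}(p_{t'}\|\gamma)<\infty$, then
$$\mathrm{KL}(p_t\|\gamma)\le e^{-2(t-t')}\mathrm{KL}(p_{t'}\|\gamma),\qquad \int_{t'}^{t}\mathbb E\|v_u(x_u)\|^2\,\mathrm du\le \mathrm{KL}(p_{t'}\|\gamma).\tag{1}$$

When time $s\in(0,1]$ remains before the pin, PBM has the law of $sX+\sqrt{s(1-s)}\,Z$. We index it by $t$ through $s=e^{-2t}$. Its marginal $q_t$ is then the law of $y_t=e^{-t}x_t$, so
$$\nabla\ln q_t(y)=e^t\,\nabla\ln p_t(e^ty).$$
The Föllmer drift is $\nabla\ln q_t(y)+e^{2t}y=e^tv_t(e^ty)$.

On a window $[t_0,T]$ with $0\le t_0\le T-1$, define
$$\mathcal L_{\rm VP}(F)=\int_{t_0}^T\mathbb E\|F(x_t,t)-\nabla\ln p_t(x_t)\|^2\,\mathrm dt,$$
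$$\mathcal L_{\rm PBM}(G)=\int_{t_0}^T\mathbb E\|G(y_t,t)-\nabla\ln q_t(y_t)\|^2e^{-2t}\,\mathrm dt.$$
Each is the drift term in Girsanov's formula for the KL divergence between the exact and approximate reversals. The two losses are therefore on the same scale.

### 2.2 Time-conditioned networks

**Definition 2.1.** A *network* of size $m$ and depth $\ell$ has $m$ neurons in $\ell$ hidden layers. Each neuron applies ReLU to a linear combination of the input and of neurons in earlier layers, plus a bias. The output is a linear combination of the input and all neurons, plus a bias. Weights are constants, and each bias is an arbitrary measurable function of $t$. The *state* of a neuron records whether its preactivation is positive.

This includes perceptrons with time appended to the input, and networks with additive time embeddings, under any noise schedule. Skip connections can be removed by using layers of width $m+2d$.

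Write $\tilde G(z,t)=e^tG(e^{-t}z,t)$. Since ReLU is positively homogeneous, $\tilde G$ is the network $G$ with its biases multiplied by $e^t$. Substitution gives
$$\mathcal L_{\rm PBM}(G)=\mathcal L_{\rm VP}(e^{-2t}\tilde G).\tag{2}$$
Thus the two problems differ only by a time-dependent factor on the output.

**Definition 2.2.** For times $t,t'$, let $D(t,t')$ be the expected number of neurons of $\tilde G$ whose states at $(Z,t)$ and $(Z,t')$ differ. The *switching* of $G$ is
$$V(G)=\sup_{T-1\le \tau_0<\dots<\tau_n\le T}\ \sum_{i=1}^nD(\tau_{i-1},\tau_i).$$
For $K\ge1$, we say that $G$ has *budget* $(m,K)$ if its size is at most $m$ and $V(G)\le Km$.

Hanin and Rolnick [2019] show that randomly initialized networks have $O(1)$ state changes per neuron along a unit segment. They also observe that training changes this little. This motivates the regime $K=O(1)$, although we prove nothing about trained networks.

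## 3 Lower Bounds and Expressiveness Results

We state the main results first. Throughout, $R=\sqrt{d/\epsilon}$.

**Theorem 3.1.** *Let $0<\epsilon\le10^{-4}$, and let $\pi$ be any target with $\mathrm{KL}(p_{T-1}\|\gamma)\le\epsilon$. Suppose $G$ has size $m$ and depth $\ell$, and $\mathcal L_{\rm PBM}(G)\le\epsilon$. Then $m\ge d$ and*
$$\Big(1+\frac{V(G)}d\Big)\min\Big\{\Big(\frac{14m}d\Big)^{\ell},\,16^{m/d}\Big\}\ \ge\ \frac R{3\cdot10^5}.\tag{3}$$

By (1), the hypothesis holds when $T\ge1+\frac12\ln(\mathrm{KL}(\pi\|\gamma)/\epsilon)$. This is one unit beyond the usual horizon for making the initialization error at most $\epsilon$.

**Corollary 3.2.** *Let $\pi,\epsilon$ be as in Theorem 3.1, and suppose $\mathcal L_{\rm PBM}(G)\le\epsilon$.*

*(a) If $G$ has depth $\ell$ and budget $(m,K)$, then*
$$m\ge\frac d{3000}\Big(\frac RK\Big)^{1/(\ell+1)}\qquad\text{and}\qquad m\ge\frac d{17}\ln\frac RK.$$

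*(b) If $G$ has one hidden layer whose biases are monotone in time, then its size is at least $d^{5/4}\epsilon^{-1/4}/5200$.*

Part (b) covers every shallow network whose time input is a monotone scalar. The next result shows that these orders are attained.

**Theorem 3.3.** *Let $\pi=\gamma$, $t_0=0$ and $1/d\le\epsilon\le10^{-4}$. Consider networks with $\mathcal L_{\rm PBM}\le\epsilon$.*

*(a) For each $\ell\ge2$ and $K\ge1$, the least $m$ for which one of depth $\ell$ has budget $(m,K)$ is*
$$\Theta_{\ell,T}\big(d\max\{1,(R/K)^{1/(\ell+1)}\}\big).$$

*(b) With $K=1$ and unrestricted depth, the least $m$ is $\Theta_T(d\ln R)$.*

*(c) With one hidden layer and monotone biases, the least size is $\Theta_T(d^{5/4}\epsilon^{-1/4})$.*

The last main result limits the advantage of either process, for all targets.

**Theorem 3.4.** *Let $\pi$ be any target for which $J=\mathcal L_{\rm VP}(0)$ is finite, and let $r\ge1$ be an integer. Suppose a network of size $m$ and depth $\ell$ has loss at most $\epsilon>0$ for one of the two processes. Then a network of size at most $m+76rd$ and depth at most $\ell+2$ has loss at most*
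$$\big(\sqrt\epsilon+e^{2T}d^{-r}(\sqrt\epsilon+\sqrt J)\big)^2$$
*for the other. The same holds if the two scores are replaced by $v_t$ and the Föllmer drift.*

For scores, $J\le\min\{2dT+\mathrm{KL}(\pi\|\gamma),\ dT/(1-e^{-2t_0})\}$. Hence, when $e^T$, $J$ and $1/\epsilon$ are polynomial in $d\ge2$, a constant $r$ gives loss at most $(1+1/d)\epsilon$. The overhead $O(d)$ is optimal: for $\pi=\gamma$ the VP score is linear and needs no neurons, while Theorem 3.1 requires $d$ for PBM.

### 3.1 Prior Work - Products in ReLU Networks

Yarotsky [2017] approximates one product to accuracy $\delta$ with $O(\ln(1/\delta))$ neurons and layers. Applied to each coordinate in (2), this gives an overhead of order $d\ln d$, even at constant loss. At fixed depth, coordinatewise constructions pay a power of $1/\delta$ per coordinate [Lu et al., 2021].

The corresponding lower bounds count linear pieces along a line [Yarotsky, 2017; Safran and Shamir, 2017]. They do not gain a factor $d$ from having $d$ outputs, because neurons may be shared. Theorem 3.1 obtains that factor under limited switching. Theorem 3.4 shows that without this limit, sharing removes the dependence on polynomial accuracy altogether, up to a constant.

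### 3.2 Pieces of Low Rank

If a network switches little, there are two separated times at which most of its neurons have the same state. The difference of the network at these times is then piecewise affine, with mostly low-rank pieces. By (2), it must also approximate a multiple of the identity. The following lemma limits how well it can do so.

**Lemma 3.5.** *Let $\nu=\lceil d/2\rceil$. Partition $\mathbb R^d$ into finitely many Borel pieces $S$, so that each $\nu$-dimensional affine subspace meets at most $\Gamma^\nu$ of them. Let $\Delta(z)=A_Sz+b_S$ on $S$. Let $E$ be the set of $z$ that lie in a piece with $\operatorname{rank}A_S\le d/2$ and satisfy $\|\Delta(z)-z\|\le\eta\sqrt d$. Then $\gamma(E)\le(19\eta\Gamma)^\nu$.*

Appendix A proves this lemma and the lower bounds.

### 3.3 Multiplying a Vector by a Scalar

A *gate* maps a control $u$ and a datum $w$ to $w\mathbf 1\{u>0\}$. A *gate circuit* is defined as in Definition 2.1, with gates in place of neurons. Its controls and data are linear combinations of the input and earlier gates, plus time-dependent biases. Simulating gates by ReLUs is standard; see, for example, Daubechies et al. [2021].

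**Lemma 3.6.** *Given a gate circuit $C$, let $C_M$ be the network obtained by replacing each gate with $\mathrm{ReLU}(Mu+w)-\mathrm{ReLU}(Mu)$.*

*(a) If $M|u|>|w|$ for every gate of $C$ at $(z,t)$, then $C_M(z,t)=C(z,t)$, and both neurons of each gate have state $\mathbf 1\{u>0\}$.*

*(b) If the data and output biases are bounded, then $\|C_M(z,t)\|\le A(1+\|z\|)$, with $A$ independent of $M$ and of the controls.*

**Proposition 3.7.** *Let $N=2^p-1\ge3$, and let $j(t)\in\{0,\dots,N-1\}$ be measurable. A gate circuit of depth two computes $z\mapsto j(t)z$ exactly on $\mathbb R^d$. Its controls equal $\pm1$ and depend only on $j(t)$, and it has no other biases. The associated networks have at most $19(d+N)$ neurons.*

The construction works like a slide rule. Label the coordinates by elements $u$ of the field with $2^p$ elements. For $a\ne0$ and $u\notin\{0,a\}$,
$$a=\frac{u+a}{u\,(u^{-1}+a^{-1})}.\tag{4}$$
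Taking discrete logarithms writes a gain common to all coordinates in terms of shifted copies of one fixed table. In characteristic two, a shift is a pattern of signs in the Walsh–Hadamard basis, so it costs one gate per coordinate.

Identity (4) is the classical symmetry of Zech logarithms. Shifting by signs between fixed Hadamard transforms is also used in photonic switching [Bartolucci et al., 2021], and savings from computing many copies together are known in Boolean complexity [Uhlig, 1974; Potechin, 2017]. To our knowledge the multiplier is new. Appendix B proves it, and Appendix C derives Theorems 3.3 and 3.4.

**Remark 3.8.** The conversion does not hide its cost in the biases. Suppose the biases of the VP network are affine in time features $\varphi(t)$. With $O(rd)$ further neurons and $r$ further layers, the PBM network needs only the features $e^{-t}\varphi(t)$, $e^{-t}$ and $e^t$. In the setting of Theorem 3.3, three hidden layers and $O_T(d)$ neurons suffice with $t$ itself as the only time input.

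## 4 Consequences for Gaussian Mixtures

One benchmark of Reu et al. [2024] is a mixture of ten Gaussians with identity covariance. After a rotation, such a target has the form $\pi_0\otimes\mathcal N(0,I_{d-k})$ with $k\le10$.

**Corollary 4.1.** *Fix a law $\pi_0$ on $\mathbb R^k$ with finite KL divergence from $\mathcal N(0,I_k)$, and let $\pi=\pi_0\otimes\mathcal N(0,I_{d-k})$. Fix $\epsilon$ and $T$ as in Theorem 3.1, with $t_0=0$. As $d\to\infty$, the least size or budget $m$ that achieves loss $\epsilon$ is as follows.*

| Process | Networks | Least $m$ |
|---|---|---|
| VP | one hidden layer, scalar time input | $O(1)$ |
| PBM | one hidden layer, monotone biases | $\Theta(d^{5/4})$ |
| PBM | fixed depth $\ell\ge2$, $K=1$ | $\Theta(d^{1+1/(2\ell+2)})$ |
| PBM | any depth, $K=1$ | $\Theta(d\ln d)$ |
| PBM | depth $\ell\ge2$, unrestricted switching | $\Theta(d)$ |

For plain perceptrons, the VP entry becomes $2d+O(1)$ and all the PBM lower bounds remain valid.

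## 5 Conclusion

The conjectured advantage of VP is real and polynomial for ReLU networks of fixed depth that switch slowly. At polynomial accuracy and without those restrictions, it is an additive $\Theta(d)$ in the worst case.

The lower bounds come from the term $-e^{2t}y$ in the PBM score. They do not apply if that term is supplied by hand, as when one learns the Föllmer drift. They also do not apply to smooth activations with unbounded weights, for which a product costs four neurons [Lin et al., 2017]. Their constants are too weak to explain experiments at $d=50$ quantitatively. We leave open the sharp overhead at superpolynomial accuracy, and the overhead measured in nonzero weights instead of neurons.

## A Lower Bound Results

### A.1 Proof of Lemma 3.5

For each piece with $\operatorname{rank}A_S\le d/2$, choose a $\nu\times d$ matrix $P_S$ with orthonormal rows and $P_SA_S=0$. Every $z\in E\cap S$ satisfies
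$$\|P_Sz-P_Sb_S\|=\|P_S(z-\Delta(z))\|\le\eta\sqrt d.\tag{5}$$
By the Cauchy–Binet formula, the squared $\nu\times\nu$ minors of $P_S$ sum to one. Choose a set $I(S)$ of $\nu$ columns whose minor has absolute value at least $2^{-d/2}$.

Fix a set $I$ of $\nu$ coordinates, and fix the values of the other coordinates. The resulting slice meets at most $\Gamma^\nu$ pieces. In a piece with $I(S)=I$, condition (5) confines $z_I$ to an ellipsoid of volume at most
$$2^{d/2}\operatorname{vol}B^\nu(\eta\sqrt d)\le2^{d/2}(2\pi e\,\eta^2d/\nu)^{\nu/2}.$$
The Gaussian density on the slice is at most $(2\pi)^{-\nu/2}$. Integrate over the other coordinates and sum over the at most $2^d$ sets $I$. Since $d\le2\nu$,
$$\gamma(E)\le2^{3d/2}\big(\Gamma\eta\sqrt{2e}\big)^\nu\le\big(8\sqrt{2e}\,\eta\Gamma\big)^\nu\le(19\eta\Gamma)^\nu.\qquad\square$$

### A.2 Proof of Theorem 3.1

**Step 1: reduction to Gaussian inputs.** By (1), (2) and the triangle inequality,
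$$\int_{T-1}^T\mathbb E\|e^{-2t}\tilde G(x_t,t)+x_t\|^2\,\mathrm dt\le4\epsilon.$$
The set $\mathcal T\subset[T-1,T]$ on which the integrand is at most $8\epsilon$ therefore has measure at least $1/2$. On this interval, Pinsker's inequality gives $\mathrm{TV}(p_t,\gamma)\le\sqrt{\epsilon/2}$. By Markov's inequality, every $t\in\mathcal T$ satisfies
$$\gamma\big\{z:\|e^{-2t}\tilde G(z,t)+z\|>10\sqrt\epsilon\big\}\le0.08+\sqrt{\epsilon/2}\le\tfrac16.\tag{6}$$

**Step 2: $m\ge d$.** Suppose $m<d$. Choose a unit vector $w$ orthogonal to the output weight vectors of all neurons. Let $A$ be the matrix from the input directly to the output, and put $a=\langle w,Aw\rangle$.

The variable $\langle w,e^{-2t}\tilde G(Z,t)+Z\rangle$ is Gaussian, with standard deviation $\|w+e^{-2t}A^\top w\|\ge|1+ae^{-2t}|$. For $t\in\mathcal T$, it lies in $[-0.1,0.1]$ with probability at least $5/6$. Its standard deviation is thus at most $0.24/\sqrt{2\pi}<0.1$. Hence $-ae^{-2t}\in[0.9,1.1]$ on $\mathcal T$. This confines $\mathcal T$ to an interval of length $\frac12\ln(11/9)<1/2$, a contradiction.

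**Step 3: two times with similar states.** We may assume that $V=V(G)$ is finite. Put $n=\lfloor12V/d\rfloor+1$, and divide $[T-1,T]$ into $4n+4$ equal intervals. The set $\mathcal T$ meets at least $2n+2$ of them. Taking every other one gives $n+1$ times in $\mathcal T$ with gaps at least $1/(8n)$. Some consecutive pair $t<t'$ has $D(t,t')\le V/n\le d/12$.

Write $g_t=e^{2(t-T)}\le1$. Then $g_{t'}-g_t\ge2e^{-2}(t'-t)\ge1/(32n)$. Define
$$\Delta(z)=-e^{-2T}\,\frac{\tilde G(z,t')-\tilde G(z,t)}{g_{t'}-g_t}.$$
Note that $e^{-2T}\tilde G(z,t)+g_tz=g_t\big(e^{-2t}\tilde G(z,t)+z\big)$. Apply (6) at both times, and apply Markov's inequality to the number of differing states. On a set of Gaussian measure at least $1/2$, at most $d/2$ states differ and
$$\|\Delta(z)-z\|\le640\,n\sqrt\epsilon=\eta\sqrt d,\qquad\eta=640\,n/R.\tag{7}$$

**Step 4: ranks.** Partition $\mathbb R^d$ by the pair of state vectors at $t$ and $t'$. Freezing a state vector replaces each ReLU by the identity or by zero. This makes the network affine, with a linear part that does not depend on the biases, and hence not on time.

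Changing one frozen state changes this linear part by rank at most one. Indeed, with all biases removed, the two frozen networks agree on the kernel of that neuron's preactivation. Consequently, on each piece, the linear part of $\Delta$ has rank at most the number of differing states.

**Step 5: counting pieces.** We use the standard hyperplane bound: $h$ affine functions on $\mathbb R^\nu$ produce at most $\sum_{i\le\nu}\binom hi\le(e(1+h/\nu))^\nu$ positivity patterns.

Restrict to an affine subspace of dimension $\nu=\lceil d/2\rceil$. Once the states of earlier layers are fixed at both times, the next layer contributes at most $2m$ affine functions. It therefore multiplies the number of pieces by at most $(e(1+4m/d))^\nu\le(14m/d)^\nu$, using $m\ge d$. There are also at most $2^{2m}\le16^{m\nu/d}$ pieces in total. Thus Lemma 3.5 applies with $\Gamma$ equal to the minimum in (3).

By Steps 3 and 4, $(19\eta\Gamma)^\nu\ge1/2$, so $19\eta\Gamma\ge1/2$. By (7), $n\Gamma\ge R/24320$. Since $n\le12(1+V/d)$, inequality (3) follows. $\square$

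### A.3 Proof of Corollary 3.2

(a) Put $x=m/d\ge1$. Then $1+V(G)/d\le2Kx$, so (3) gives
$$x^{\ell+1}\ge\frac{R/K}{6\cdot10^5\cdot14^\ell}\ge\frac{R/K}{3000^{\ell+1}}.$$
It also gives $64^x\ge2x\,16^x\ge R/(3\cdot10^5K)$. Hence $\ln(R/K)\le(\ln64+\ln(3\cdot10^5))\,x\le17x$.

(b) We show that a first-layer neuron with monotone bias $\beta$ contributes at most $3$ to $V(G)$. Part (a) with $K=3$ then applies.

If the neuron's weight vector is zero, its state changes at most once. Otherwise normalize that vector to unit length. The active sets at different times are nested half-spaces of Gaussian measure $\Phi(e^t\beta(t))$, where $\Phi$ is the normal distribution function. The contribution is therefore the total variation of this function. For $t\in[T-1,T]$,
$$|\partial_t\Phi(e^tb)|\le\tfrac14,\qquad 0\le\partial_b\Phi(e^tb)\le e\,\partial_b\Phi(e^{T-1}b).$$
Since $\Phi(e^{T-1}\beta(t))$ is monotone with values in $[0,1]$, the total variation is at most $e+1/4<3$. $\square$

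## B Multiplication Results

### B.1 Proof of Lemma 3.6

If $M|u|>|w|$, then $Mu+w$ and $Mu$ both have the sign of $u$, and the difference of the two ReLUs is $w\mathbf 1\{u>0\}$. For all $u$ and $w$, that difference has absolute value at most $|w|$. Both claims follow by induction over the layers. $\square$

### B.2 Proof of Proposition 3.7

Let $\mathbb F$ be the field with $q=N+1=2^p$ elements, and let $\omega$ generate $\mathbb F^\times$. Define $\lambda(\omega^i)=i$ for $0\le i<N$. Set $\lambda(0)=0$ and $0^{-1}=0$. Write $j=j(t)$ and $a=\omega^j$.

Split the coordinates into $\lceil d/N\rceil$ blocks, each labelled by $\mathbb F^\times$, padding with zeros if necessary. View a block as a vector $z\in\mathbb R^{\mathbb F}$ with $z_0=0$. We need only the outputs labelled by $u\ne0$.

**The gain.** For $u\ne0$, put
$$\xi(u)=\lambda(u+a)-\lambda(u^{-1}+a^{-1})-\lambda(u).$$
If $u\ne a$, identity (4) shows that $N$ divides $j-\xi(u)$. This difference lies between $-(N-1)$ and $3(N-1)$, so it equals $0$, $N$ or $2N$. If $u=a$, then $\xi(u)=-j$, and the difference is $2\lambda(u)$. Therefore
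$$j=\xi(u)+N\kappa_1(u,j)+N\kappa_2(u,j)+2\lambda(u)\kappa_3(u,j),\tag{8}$$
with each $\kappa_i(u,j)\in\{0,1\}$. Multiplying $z_u$ by the last three terms takes three gates with fixed weights and controls $2\kappa_i-1$. The term $-\lambda(u)z_u$ is linear.

**The shifted tables.** Define linear maps on $\mathbb R^{\mathbb F}$ by
$$(S_az)_u=z_{u+a},\qquad(\Lambda z)_u=\lambda(u)z_u,\qquad(\iota z)_u=z_{u^{-1}}.$$
Since the characteristic is two,
$$(S_a\Lambda S_az)_u=\lambda(u+a)\,z_u,\qquad(\iota S_{a^{-1}}\Lambda S_{a^{-1}}\iota z)_u=\lambda(u^{-1}+a^{-1})\,z_u.\tag{9}$$

Identify the additive group of $\mathbb F$ with $\mathbb F_2^p$. Let $H_{uw}=q^{-1/2}(-1)^{\langle u,w\rangle}$, and let $D_a$ be diagonal with entries $(-1)^{\langle a,w\rangle}$. Then
$$(HD_aH)_{uu'}=\frac1q\sum_w(-1)^{\langle u+a+u',w\rangle}=\mathbf 1\{u'=u+a\},$$
so $S_a=HD_aH$.

The maps $H,\Lambda,\iota$ do not depend on time and are absorbed into the weights. Multiplication by a sign $\sigma$ takes one gate, because $\sigma w=2w\mathbf 1\{\sigma>0\}-w$. Each map in (9) thus takes two layers of $q$ gates.

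Equations (8) and (9) compute $jz$ with at most $7q$ gates per block. The number of neurons is at most $14q\lceil d/N\rceil\le19(d+N)$, since $q/N\le4/3$. $\square$

## C Neural Network Approximation

### C.1 Proof of Theorem 3.4

Choose $N=2^p-1\ge3$ with $d<N\le2d+1$. For $g\in(0,1)$, let $[g]=N^{-r}\lfloor N^rg\rfloor$. Apply Proposition 3.7 in parallel to the $r$ base-$N$ digits of $[g]$. This gives a circuit $C(z,t)=[g(t)]z$ of depth two, whose networks have at most $19r(d+N)\le76rd$ neurons.

Suppose $\mathcal L_{\rm VP}(F)\le\epsilon$. The norm of $F$ in $L^2(p_t(\mathrm dx)\,\mathrm dt)$ is at most $\sqrt\epsilon+\sqrt J$. Take $g=e^{2(t-T)}$, ignoring the null set $t=T$, and define $G$ by
$$\tilde G(z,t)=e^{2T}C_M(F(z,t),t).$$
By Lemma 3.6 and dominated convergence, $e^{-2t}\tilde G\to([g]/g)F$ in this $L^2$ space as $M\to\infty$. Also $|1-[g]/g|\le e^{2T}N^{-r}$. By (2),
$$\limsup_{M\to\infty}\sqrt{\mathcal L_{\rm PBM}(G)}\le\sqrt\epsilon+e^{2T}N^{-r}(\sqrt\epsilon+\sqrt J).$$
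Since $N>d$, some finite $M$ gives the stated bound.

Conversely, given $G$, take $g=e^{-2t}$ and $F=C_M(\tilde G,t)$. Then $F\to([g]/g)\,e^{-2t}\tilde G$, and the same estimate applies. Identity (2) also holds for $v_t$ and the Föllmer drift, so the proof covers that case. $\square$

For the bounds on $J$ quoted after the theorem, integration by parts gives $\mathbb E\|\nabla\ln p_t\|^2=\mathbb E\|v_t\|^2+2d-\mathbb E\|x_t\|^2$ when $\mathrm{KL}(\pi\|\gamma)$ is finite. The first bound then follows from (1). The second follows from $\nabla\ln p_t(x_t)=-(1-e^{-2t})^{-1/2}\,\mathbb E[Z\mid x_t]$.

### C.2 Proof of Remark 3.8

Every function of $j=\lfloor Ng\rfloor$ is affine in the indicators $\mathbf 1\{Ng\ge i\}$, $1\le i<N$. For fixed $g$ and all large $M$, such an indicator equals
$$\mathrm{ReLU}(M(Ng-i)+1)-\mathrm{ReLU}(M(Ng-i)).$$
One layer of fewer than $2N$ neurons therefore supplies all controls for one digit. It also supplies the remainder $Ng-j$, from which the next digit is computed. The convergence argument of C.1 is unchanged, because Lemma 3.6(b) does not depend on the controls. The biases of $\tilde G$ are now linear in $(\varphi(t),1,e^{2t})$, and those of $G$ are $e^{-t}$ times these.

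For $\pi=\gamma$, the PBM score is $-e^{2T}gy$. Apply the multiplier directly to $y$, with one digit and $N$ of order $R\le d$. The limiting loss is $O_T(d/N^2)$. The indicators are thresholds of $t$, so the first layer can compute them from $t$. $\square$

### C.3 Proof of Theorem 3.3

The lower bounds are Theorem 3.1 and Corollary 3.2. For the upper bounds, take $n\ge2$ and use the knots
$$u_i=\frac i{n-|i|},\qquad|i|<n.$$
They divide $[-(n-1),n-1]$ into cells. For $0\le i\le n-2$, the gap $u_{i+1}-u_i$ equals $n/((n-i)(n-i-1))\le2(1+u_i)^2/n$. By symmetry, the cell containing $z$ has width at most $2(1+|z|)^2/n$.

**Part (a).** We may assume $K\le R$. The construction quantizes both space and time, and its error is the product of the two quantization errors.

*Quantizing space.* Split each cell into $n^{\ell-1}$ equal parts. Let $\bar z$ be the left endpoint of the part containing $z$, and put $\bar z=0$ outside the cells. For a scalar standard Gaussian $Z$,
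$$\mathbb E(Z-\bar Z)^2\le4n^{-2\ell}\,\mathbb E(1+|Z|)^4+\mathbb E[Z^2;|Z|>n-1]=O_\ell(n^{-2\ell}).\tag{10}$$

For any bounded $h(t)$, we compute $h(t)\bar z$ with $\ell$ layers and at most $6\ell n$ gates. A function equal to $\alpha_iz+\beta_i(t)$ on cell $i$, and to zero outside, is a sum of $2n-1$ gates. Their controls are $z-u_i$, and their data are the successive differences. The first layer computes three such functions:

- $\rho$, the relative position of $z$ in its cell;
- $P$, which is $h(t)$ times the cell's left endpoint;
- $W$, which is $h(t)$ times the cell's width.

Each later layer uses controls $n\rho-i$ for $1\le i<n$, with data $1$ and $W/n$. If $k$ of these controls are positive, the layer makes the update
$$(\rho,P,W)\mapsto(n\rho-k,\ P+kW/n,\ W/n).$$
For all but finitely many $z$, every control is nonzero and the final $P$ equals $h(t)\bar z$. None of the controls depends on time.

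*Quantizing time.* Put $B=(R/K)^{1/(\ell+1)}\ge1$. Choose $N=2^p-1\ge3$ with $KB\le N\le3KB$, so that $N\le3R\le3d$. Let $g=e^{2(t-T)}$ and $[g]=\min\{\lfloor Ng\rfloor,N-1\}/N$. Run Proposition 3.7 in parallel with the circuit above on each coordinate, to compute
$$C(z,t)=[g]z+(g-[g])\bar z.$$
Then $gz-C(z,t)=(g-[g])(z-\bar z)$.

Define $G$ by $\tilde G=-e^{2T}C_M$. By (2), (10) and Lemma 3.6,
$$\lim_{M\to\infty}\mathcal L_{\rm PBM}(G)=\int_0^Tg^{-2}\,\mathbb E\|gZ-C(Z,t)\|^2\,\mathrm dt=O_{\ell,T}\Big(\frac d{N^2n^{2\ell}}\Big).$$
Take $n=\lceil AB\rceil$ with $A=A(\ell,T)$ large. Since $Nn^\ell\ge A^\ell R$, the limit is below $\epsilon$. The size is at most $76d+12\ell nd=O_{\ell,T}(dB)$.

*Switching.* For almost every $z$, Lemma 3.6(a) applies at all times at once when $M$ is large. Only the neurons of the multiplier then change state, each at most $N$ times.

To pass to expectations, let $m'$ be the size of the network. On each of the at most $N$ intervals where $[g]$ is constant, the biases of $\tilde G$ are affine in $g$. For fixed $z$, each state vector occupies a subinterval. The number of state changes is thus at most $m'N2^{m'}$, for every $z$ and $M$. The exceptional set of $z$ has measure tending to zero, so $V(G)\le77dN=O(KdB)$ for large $M$. The network has budget $(O_{\ell,T}(dB),K)$.

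**Part (b).** Use only the spatial circuit, with $h=g$. Take $n=\ell$ in the first layer and base $2$ in the later layers. The size is $O(\ell d)$, the error in (10) is $O(4^{-\ell})$, and $V(G)\to0$ as $M\to\infty$. A depth $\ell=O_T(\ln R)$ suffices.

**Part (c).** Let $Q$ interpolate $u^2$ linearly between the knots, and extend it by constants outside. It is a constant plus a combination of $2n-1$ ReLUs, and
$$|Q(u)-u^2|\le(1+|u|)^4/n^2\qquad\text{for all }u.$$
Inside a cell, this holds because the error is at most a quarter of the squared width. Outside, it follows from $1+|u|\ge n$.

Set $G_i(y,t)=-\frac14\big(Q(y_i+e^{2t})-Q(y_i-e^{2t})\big)$. This network has monotone biases, at most $4nd$ neurons, and loss $O_T(d/n^4)$. Take $n$ of order $(d/\epsilon)^{1/4}$. $\square$

### C.4 Proof of Corollary 4.1

The lower bounds are Theorem 3.1 and Corollary 3.2. For the upper bounds, the loss is a sum over coordinates. The first $k$ coordinates of either score depend only on time and the first $k$ inputs. They are square integrable, since $J$ is finite.

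Networks with one hidden layer and a bounded nonconstant activation are dense in $L^2(\mu)$ for every finite measure $\mu$ on $\mathbb R^{k+1}$ [Hornik, 1991, Theorem 1]. Apply this to the activation $\mathrm{ReLU}(u+1)-\mathrm{ReLU}(u)$. It gives loss $\epsilon/2$ on those coordinates, with a number of neurons independent of $d$. Their biases are affine in $t$, so by A.3 each contributes at most $3$ to the switching.

On the other $d-k$ coordinates the target is standard Gaussian. There the VP score is linear, and the PBM score is handled by Theorem 3.3 with loss $\epsilon/2$. $\square$
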